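# Optimistic Online Learning with Reactive Hints and Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A coding agent can be steered turn by turn using hints read from its activations, while its true reward is reported once per task. For $K$ policies, $T$ turns and tasks of length $L$, Luan et al. (2026) showed that hints with error $\varepsilon$ reduce the leading regret term from $\sqrt{KLT}$ to $\varepsilon\sqrt{KLT}$. Their analysis fixes the hints in advance, although activations depend on earlier steering. We determine what hints are worth when they may react to the learner's last $\mu$ actions. With equal task lengths, the minimax regret is $\Theta(\min\{\varepsilon T,\sqrt{K(\varepsilon^2L+\mu)T}\})$ for all parameter values. Under unrestricted memory, nothing therefore improves on the better of trusting the hints blindly and ignoring them. Unpredictable endpoints change the answer. With uniformly random task lengths, unrestricted hints give long-run minimax regret $\Theta(\varepsilon^{1/3}\sqrt{KLT})$ whenever $\varepsilon\ge L^{-3/2}$. We also treat unknown, non-uniform errors, and show that every learner with polylogarithmic regret on exact hints has nearly linear regret on some hints with one turn of memory.

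## 1 Introduction

Activation steering changes a language model's behavior by editing its hidden states. Luan et al. (2026) study how a coding agent should choose among $K$ steering policies online. On each turn the learner sees a hint predicting every policy's reward, and at the end of a task it sees the sum of the rewards it collected. Their algorithm subtracts the hints of the chosen policies from this sum and learns from the residual. Its leading regret term is $\mathcal O(\sqrt{KV})$, where $V$ is a length-weighted squared prediction error.

That guarantee requires hints that do not depend on the learner's random choices. In the application, however, hints are computed from the live hidden state, which earlier steering has altered. With turn-level feedback such dependence is harmless, because each hint is determined before the action used to check it. With aggregate feedback, an action can change later hints that enter the same residual.

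Two turns show the difficulty. Suppose policy $k$ earns $\gamma$ more than its hint on the first turn. Suppose also that playing $k$ makes every hint on the second turn too high by $\gamma$. The residual is then zero whatever the learner does. The advantage of $k$ leaves a trace only in the hints, where it must be separated from ordinary variation in task difficulty. This leads to our question:

*How much can accurate hints reduce regret under aggregate feedback when they react to the learner's own actions?*

**Contributions.** (i) We determine the minimax regret up to universal constants, for all parameter values. If hints have error at most $\varepsilon$ and remember $\mu$ actions, it is $\Theta(\min\{\varepsilon T,\sqrt{K\Lambda T}\})$, where

$$
\Lambda\triangleq\begin{cases}\varepsilon^2L+\mu&\text{for tasks of equal length }L,\\ \varepsilon^2L+\min\{\mu,\ \varepsilon^{2/3}L,\ \varepsilon^2L^3\}&\text{for task lengths uniform on }\{1,\dots,L\}.\end{cases}\tag{1}
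$$

This is Theorem 4.6. For $L\ge2$, $\varepsilon\ge L^{-3/2}$ and $T\ge KL/\varepsilon^2$, it gives three different rates.

| Hints | Task lengths | Minimax regret |
|---|---|---|
| fixed in advance, as in Luan et al. | equal or random | $\varepsilon\sqrt{KLT}$ |
| unrestricted memory | random | $\varepsilon^{1/3}\sqrt{KLT}$ |
| unrestricted memory | equal | $\sqrt{KLT}$ |

(ii) For non-uniform errors and arbitrary task lengths, we extend the $\mathcal O(\sqrt{KV})$ leading term to $\mathcal O(\sqrt{K(V+\mu T)})$, even when $V$ and $T$ are unknown (Theorems 4.3 and 4.4). All our upper bounds rest on two comparison experiments that remain exactly unbiased when hints react.

(iii) We show that robustness has a price. Regret $\rho$ on exact hints, below the minimax rate, forces regret $\Omega(\min\{\varepsilon T,K\mu T/\rho\})$ on reactive hints (Theorem 4.7). For fixed $K$, $L\ge2$ and $\varepsilon$, one turn of memory thus drives the adaptive algorithm of Luan et al. to regret $\Omega(T/\log^2T)$.

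## 2 Related Work

**Optimistic Learning.** Regret bounds in terms of prediction error were developed by Rakhlin and Sridharan (2013) and, for bandits, refined by Wei and Luo (2018). Their predictions may depend on the past. Flaspohler et al. (2021), Hsieh et al. (2022) and Bar-On and Mansour (2024) combine predictions with delay, but each round's feedback eventually arrives separately. The closest work is Luan et al. (2026), from which we take the feedback model, the regularizer and the restart scheme. Paying for instability by following hints more aggressively appears there and in Hsieh et al. We also use paired sampling from dueling bandits (Gajane et al., 2015), the removal of dominated arms (Cesa-Bianchi and Shamir, 2018), and clipping with a bonus (Zhao et al., 2025).

**Aggregated Feedback and Carryover.** Cesa-Bianchi et al. (2022) study bandits whose losses are observed in anonymous sums. Wan et al. (2022) prove lower bounds in that model by letting later losses or delays cancel the evidence of earlier actions. Our lower bound applies this cancellation idea to hints, while rewards and feedback times do not react. Our first experiment combines switchback designs for finite carryover (Bojinov et al., 2023) with two-stage randomization (Hudgens and Halloran, 2008). Its weights reflect the relation between local effects and a change in treatment probability (Hu et al., 2022). Those works observe each unit's true outcome, whereas our learner sees surrogates and one total.

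## 3 Problem Formulation

We keep the protocol of Luan et al. and let the hints depend on earlier actions.

### 3.1 Reactive Hints

There are $K\ge2$ policies, also called arms, and $B$ tasks. Task $b$ has turns $t=1,\dots,L_b$, with $L_b\le L$ and $L$ known. An *instance* specifies, for every $b\in[B]$ and $t\in[L]$, a reward vector $r_{b,t}\in[0,1]^K$ and a hint map $m_{b,t}:[K]^{t-1}\to[0,1]^K$.

On turn $t$, the learner sees $m_{b,t}(A_{b,1},\dots,A_{b,t-1})$ and plays $A_{b,t}$. After its last action it learns that the task has ended and sees $R_b\triangleq\sum_{t\le L_b}r_{b,t,A_{b,t}}$.

The hints have *memory* $\mu\in\{0,\dots,L-1\}$ if each map depends only on its last $\mu$ arguments. Memory $0$ is the model of Luan et al., and memory $L-1$ is unrestricted. Define

$$
\varepsilon_{b,t}\triangleq\max_a\|r_{b,t}-m_{b,t}(a)\|_\infty,\qquad v_b\triangleq\sum_{t\le L_b}\varepsilon_{b,t},\qquad V\triangleq\sum_bL_b\sum_{t\le L_b}\varepsilon_{b,t}^2.
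$$

By Cauchy–Schwarz, $\sum_bv_b^2\le V$. An instance is *$\varepsilon$-accurate* if every $\varepsilon_{b,t}\le\varepsilon$. Its hints are *exact* if it is $0$-accurate.

### 3.2 Task Lengths and Regret

With *fixed lengths*, the sequence $(L_b)$ is chosen in advance and $T\triangleq\sum_bL_b$. *Equal lengths* is the case $L_b=L$.

With *random lengths*, the $L_b$ are i.i.d. uniform on $[L]$, independently of the instance and the learner. This is the law used in the simulations of Luan et al. Here we put $T\triangleq BL$, which is within a factor two of the expected number of turns.

Writing $R_{b,k}\triangleq\sum_{t\le L_b}r_{b,t,k}$, the regret is

$$
\operatorname{Reg}_T\triangleq\max_{k\in[K]}\mathbb E\Big[\sum_b(R_{b,k}-R_b)\Big].
$$

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The simplex is $\Delta_K$, with vertices $e_k$. The symbol $\mathbb E_b$ conditions on the first $b-1$ tasks. Within one task we drop $b$, write $\ell$ for its length and $m_t$ for the realized hint, and sum over $t\le\ell$. The realized error is $d_t\triangleq r_t-m_t$, and the observable residual is

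$$
Z\triangleq R-\sum_tm_{t,A_t}=\sum_td_{t,A_t}.
$$

All hidden constants are universal unless parameters are declared fixed.

## 4 Method

We begin with two baselines and then construct unbiased comparisons between two policies. These give algorithms for a known error budget, for an unknown one, and for uniformly accurate hints. Lower bounds close the section.

### 4.1 Two Baselines

Call an arm *greedy* if it maximizes the current hint. Always playing greedily has regret at most $2\varepsilon T$ on $\varepsilon$-accurate instances. Alternatively, the learner can ignore the hints and run a minimax bandit algorithm (Audibert and Bubeck, 2009) with one arm per task. For equal or random lengths this has regret $\mathcal O(\sqrt{KLT})$. Both bounds hold for any memory, and we know of no better earlier guarantee for reactive hints.

### 4.2 Comparing Two Policies

Fix a task and two arms $I,J$, possibly equal. We want to estimate $\tau\triangleq\sum_t(r_{t,J}-r_{t,I})$.

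A *design* draws signs $z_1,\dots,z_L$ before the task, each marginally uniform on $\{\pm1\}$. It prescribes $a_t=J$ if $z_t=1$ and $a_t=I$ otherwise. It also specifies a statistic $X$, computed from $Z$ and the hints. Let $X^\circ$ be the same expression with $Z$ replaced by $0$ and $m_t$ by $r_t$. The design is *followed* if $A_t=a_t$ throughout, but $X$ is defined in any case.

**The memory design.** Draw a uniform sign $\sigma$. If $\mu=0$, set $z_t=\sigma$ and $X=2\sigma Z+\sum_t(m_{t,J}-m_{t,I})$.

If $\mu\ge1$, draw signs $y_0,y_1,\dots$ that are i.i.d. given $\sigma$, with mean $\sigma/2$. For a turn $t$ in block $i=\lceil t/\mu\rceil$, set

$$
z_t=y_i,\qquad w_t=\tfrac43(y_{i-1}+y_i-\sigma),\qquad X=4\sigma Z+2\sum_tw_tm_{t,a_t}.
$$

The task-level sign measures the effect of the actions on the residual. The block-level signs measure their effect on the hints, including carryover, so the two biases cancel.

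**Lemma 4.1.** *Suppose the hints have memory $\mu$, and condition on $\ell$. If the memory design is followed, then $\mathbb E[X]=\tau$. Whatever is played,*

$$
\mathbb E[(X^\circ-\tau)^2]\le32\mu\ell,\qquad|X-X^\circ|\le12v,\qquad|X|\le12\ell.
$$

*Proof.* If $\mu=0$, then $X^\circ=\tau$, and following the design gives $\mathbb E[2\sigma Z]=\sum_t(d_{t,J}-d_{t,I})$. All claims follow.

Let $\mu\ge1$. Since $|w_t|\le4$ and $X-X^\circ=4\sigma Z-2\sum_tw_td_{t,a_t}$, the last two bounds hold. Using $\operatorname{Var}(y_i\mid\sigma)=3/4$, we have

$$
\mathbb E[w_t\mid\sigma]=0,\qquad\mathbb E[w_tz_t\mid\sigma]=1,\qquad\mathbb E[w_t^2\mid\sigma]=8/3.
$$

Every vector $x$ satisfies

$$
2x_{a_t}=(x_I+x_J)+z_t(x_J-x_I).\tag{2}
$$

Hence $\mathbb E[X^\circ\mid\sigma]=\tau$. Given $\sigma$, a block of $n\le\mu$ turns contributes a term to $X^\circ$ with variance at most $32n^2/3$. Terms from non-adjacent blocks are conditionally independent. The total variance is therefore at most three times the sum of these variances, hence at most $32\mu\ell$.

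If the design is followed, then $X-X^\circ=\sum_t(4\sigma-2w_t)d_{t,a_t}$. For $t$ in block $i$, the error $d_{t,a_t}$ is a function of $(y_{i-1},y_i)$. Put $y=y_{i-1}+y_i$. Bayes' rule gives $\mathbb E[\sigma\mid y_{i-1},y_i]=2y/5$, so

$$
\mathbb E[4\sigma-2w_t\mid y_{i-1},y_i]=\tfrac85y-\tfrac83\cdot\tfrac35y=0.
$$

Thus $\mathbb E[X]=\mathbb E[X^\circ]=\tau$. ∎

**The endpoint design.** When the endpoint is unpredictable, hints cannot reliably cancel the effect of the last few actions. We exploit this by weighting the residual with the final sign.

Fix a real $h\in[1,L]$. Let $z_0$ be uniform, and obtain $z_t$ from $z_{t-1}$ by an independent flip with probability $1/(2h)$. Put $\bar z_t=(1-1/h)z_{t-1}$, the conditional mean of $z_t$. Set

$$
W=\Big(1+\frac{L-\ell}h\Big)z_\ell,\qquad X=2WZ+\sum_t\big[(m_{t,J}-m_{t,I})+\bar z_t(m_{t,I}+m_{t,J})\big].
$$

**Lemma 4.2.** *Suppose the lengths are random and the memory is unrestricted. If the endpoint design is followed, then $\mathbb E[X]=\mathbb E[\tau]$. Whatever is played,*

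$$
\mathbb E[(X^\circ-\tau)^2]\le8(h-1)L,\qquad|X-X^\circ|\le6Lv/h.
$$

*Proof.* We first show by backward induction that

$$
\mathbb E[W\mid z_0,\dots,z_t,\ \ell\ge t]=z_t.\tag{3}
$$

This is clear for $t=L$. For $n=L-t\ge1$, the task ends at $t$ with conditional probability $1/(n+1)$. The left side of (3) is therefore

$$
\frac1{n+1}\Big(1+\frac nh\Big)z_t+\frac n{n+1}\Big(1-\frac1h\Big)z_t=z_t.
$$

If the design is followed, $d_t$ is a function of $z_1,\dots,z_{t-1}$. By (3) and then (2),

$$
\mathbb E[2WZ]=\mathbb E\sum_t2z_td_{t,a_t}=\mathbb E\sum_t\big[(d_{t,J}-d_{t,I})+\bar z_t(d_{t,I}+d_{t,J})\big].
$$

Hence $\mathbb E[X]=\mathbb E[X^\circ]$.

Next, $X^\circ-\tau=\sum_t\bar z_t(r_{t,I}+r_{t,J})$ has mean zero. Since $\mathbb E[z_iz_j]=(1-1/h)^{|i-j|}$, its second moment is at most $4L(1-1/h)^2(2h-1)\le8(h-1)L$. Finally, $|X-X^\circ|\le2|W|v+2v\le6Lv/h$. ∎

For $v\le\varepsilon L$, the two squared errors have orders $hL$ and $\varepsilon^2L^4/h^2$. They balance at $h=\varepsilon^{2/3}L$, which explains the cube root.

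### 4.3 Paired Optimistic Steering

We feed these comparisons to Follow-the-Regularized-Leader (FTRL), with the regularizer of Luan et al.:

$$
\psi(p)=2\alpha\Big(\sqrt K-\sum_k\sqrt{p_k}\Big)+\beta\sum_k\log\frac1{Kp_k}.
$$

Starting from $G_0=0$, each task produces a vector $g_b$, and

$$
q_b=\arg\max_{p\in\Delta_K}\{\langle G_{b-1},p\rangle-\psi(p)\},\qquad\Theta_{b,k}=\beta+\alpha\sqrt{q_{b,k}},\qquad G_b=G_{b-1}+g_b.\tag{4}
$$

The second moment of $X$ contains $\tau^2$, which can be large even for exact hints. A large difference is visible in the hints, however, so the learner can recover this cost by occasionally favoring the arm that looks better.

**Algorithm 1 (Paired Optimistic Steering).** The inputs are $L$, $\mu$ and $\alpha>0$. Set $\beta=128L$. In each task $b$:

1. Draw $I,J$ independently from $q_b$, and set $\lambda=64L/\Theta_{b,J}\le1/2$.
2. With probability $1-\lambda$, *test*: follow the memory design. Set $Y_b=X/(1-\lambda)$ and $\Gamma_b=-\lambda R_b/(1-\lambda)$.
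3. Otherwise, *lean*: on turn $t$, let $S_t=\sum_{i\le t}|m_{i,J}-m_{i,I}|$. Play whichever of $I,J$ has the larger hint with probability $\frac12+\frac{S_t}{2L}$, and otherwise play the other. Set $Y_b=0$ and $\Gamma_b=R_b$.
4. Update (4) with $g_b=(Y_b/q_{b,J})e_J$.

The quantity $\Gamma_b$ estimates the gain from leaning. It is used in the analysis and in Section 4.4.

**Theorem 4.3.** *Suppose the lengths are fixed, the hints have memory $\mu$, and $\Sigma>0$ satisfies $\Sigma\ge V+\mu T$. With $\alpha=\sqrt\Sigma$, Algorithm 1 satisfies*

$$
\operatorname{Reg}_T=\mathcal O\Big(\sqrt{K\Sigma}+KL\log\Big(1+\frac T{KL}\Big)\Big).
$$

*Proof.* Let $\bar R_b=\sum_kq_{b,k}R_{b,k}$. Lemma 4.1 gives $\mathbb E_b[g_{b,k}]=R_{b,k}-\bar R_b$. A test earns $(R_{b,I}+R_{b,J})/2$ in expectation, so $\mathbb E_b[R_b]=\bar R_b+\mathbb E_b[\Gamma_b]$.

Take a best arm $k$. Put $\eta=\beta K/(T+\beta K)$ and $u=(1-\eta)e_k+\eta\mathbf 1/K$. Since $|Y_b|\le24L\le\beta/2$, the FTRL bound in Lemma A.1 applies. With $\delta_b\triangleq2Y_b^2/\Theta_{b,J}-\Gamma_b$, it yields

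$$
\begin{aligned}
\operatorname{Reg}_T&\le\eta T+\mathbb E\sum_b\big(\langle u-q_b,g_b\rangle-\Gamma_b\big)\\
&\le\eta T+2\alpha\sqrt K+\beta K\log(1/\eta)+\mathbb E\sum_b\delta_b.
\end{aligned}\tag{5}
$$

To bound $\delta_b$, condition on the past and on $I,J$. By Lemma 4.1,

$$
\mathbb E[2Y_b^2]\le4\mathbb E[X^2]\le4\tau^2+256\mu\ell+1152v^2.
$$

On a leaning turn, the conditional expected reward exceeds the average of the two arms by at least $\frac{S_t}{2L}(|m_{t,J}-m_{t,I}|-2\varepsilon_t)$. On every trajectory $|\tau|\le S_\ell+2v$, so

$$
\sum_tS_t\big(|m_{t,J}-m_{t,I}|-2\varepsilon_t\big)\ge\frac{S_\ell^2}2-2S_\ell v\ge\frac{S_\ell^2}4-4v^2\ge\frac{\tau^2}8-5v^2.
$$

Thus $\mathbb E[\Gamma_b]\ge(4\tau^2-160v^2)/\Theta_{b,J}$, and the terms in $\tau^2$ cancel. Averaging over $I,J$ and using $\sum_kq_{b,k}/\Theta_{b,k}\le\sqrt K/\alpha$ gives

$$
\mathbb E_b[\delta_b]\le1312\,\frac{\sqrt K}\alpha\,(v_b^2+\mu L_b).\tag{6}
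$$

Substitute (6) into (5) and use $\eta T\le\beta K\log(1/\eta)$. ∎

### 4.4 Adaptive Paired Steering

The gap $\delta_b$ is observable, so it can drive restarts as in Luan et al. Begin with the threshold $H=10KL$ and run Algorithm 1 with $\alpha=H/\sqrt K$. When the sum of the gaps since the last restart exceeds $H$, double $H$ and reset the score $G$ to zero. Appendix B proves the following bound.

**Theorem 4.4.** *Suppose the lengths are fixed and the hints have memory $\mu\ge1$. Knowing only $K$, $L$ and $\mu$, the restarted algorithm satisfies*

$$
\operatorname{Reg}_T=\mathcal O\Big(\sqrt{K(V+\mu T)}+L^2/\mu+KL\log^2(2+T)\Big).
$$

### 4.5 Removing the Additive Terms

Now suppose that $\varepsilon$ is known and the lengths are equal or random. Put $s=12\sqrt{\Lambda L}$, with $\Lambda$ as in (1).

If the lengths are random and $\mu>\min\{\varepsilon^{2/3}L,\varepsilon^2L^3\}$, use the endpoint design with $h=\max\{1,\varepsilon^{2/3}L\}$. This choice gives $h-1\le\varepsilon^2L^3/h^2=\min\{\varepsilon^{2/3}L,\varepsilon^2L^3\}$. Otherwise use the memory design. Lemmas 4.1 and 4.2 then show that

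$$
\mathbb E[X]=\mathbb E[\tau]\text{ if followed},\qquad\mathbb E[(X^\circ-\tau)^2]\le s^2,\qquad|X-X^\circ|\le s,\qquad2\varepsilon L\le s.\tag{7}
$$

The next algorithm abandons a comparison once either arm is clearly poor. Let $\hat c_{t,k}=\max_jm_{t,j}-m_{t,k}$ and $\widehat C_k=\sum_t\hat c_{t,k}$. Let $\operatorname{clip}(x,a)$ be the projection of $x$ onto $[-a,a]$.

**Algorithm 2 (Capped Paired Steering).** Set $\theta=41s$, $\bar s=73s$, $\alpha=2\bar s\sqrt B$ and $\beta=0$. In each task $b$:

1. Draw $I,J$ independently from $q_b$.
2. With probability $1/2$, *test*: on turn $t$, follow the design if $\sum_{i\le t}\hat c_{i,k}\le\theta$ for both $k\in\{I,J\}$, and play greedily otherwise. Set $Y_b=2Y'$, where
$$
Y'=X-(\widehat C_I-\theta)_++(\widehat C_J-\theta)_++4s\,\mathbb I\{\max(\widehat C_I,\widehat C_J)>\theta-2s\}.
$$
3. Otherwise, *filter*: pick $k\in\{I,J\}$ by a fair coin. Play $k$ on turns with $\hat c_{t,k}\le2\varepsilon$, and greedily on the others. Set $Y_b=0$.
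4. Update (4) with
$$
g_{b,k}=\frac{\mathbb I\{J=k\}}{q_{b,k}}\operatorname{clip}(Y_b,\Theta_{b,k}/4)+\frac{\bar s^2}{\Theta_{b,k}}.
$$

**Theorem 4.5.** *On $\varepsilon$-accurate instances, Algorithm 2 with any design satisfying (7) has regret $\mathcal O(s\sqrt{KB})$. For hints with memory $\mu$ and the designs above, this is $\mathcal O(\sqrt{K\Lambda T})$.*

The proof is in Appendix C.

*Remark 1.* The cost of memory is specific to aggregate feedback. Suppose the rewards $r_{t,A_t}$ were revealed separately at the end of the task. Independent signs and $X=\sum_t(m_{t,J}-m_{t,I}+2z_td_{t,A_t})$ would satisfy (7) with $X^\circ=\tau$ and $s=4\varepsilon L$. Theorem 4.5 would then give $\mathcal O(\varepsilon\sqrt{KLT})$ for every memory.

### 4.6 Lower Bounds and the Scope of Optimality

The following results are proved in Appendix D. The learner may know all parameters.

**Theorem 4.6.** *Let $K\ge2$, $B,L\ge1$, $0<\varepsilon\le1$ and $0\le\mu<L$. For equal lengths and for random lengths, the minimax regret over $\varepsilon$-accurate instances with memory $\mu$ is*

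$$
\Theta\big(\min\{\varepsilon T,\sqrt{K\Lambda T}\}\big).
$$

**Theorem 4.7.** *There is a universal $c>0$ with the following property. Suppose the lengths are equal, $1\le\mu<L$, and $0<\rho\le c\min\{\varepsilon T,\sqrt{K\mu T}\}$. If a learner has regret at most $\rho$ on every instance with exact hints, then on some $\varepsilon$-accurate instance with memory $\mu$,*

$$
\operatorname{Reg}_T\ge c\min\{\varepsilon T,\ K\mu T/\rho\}.
$$

*On that instance every task residual is zero, whatever is played.*

The adaptive algorithm of Luan et al. has regret $\mathcal O(KL\log^2(2+T))$ on exact hints, which gives the consequence stated in the introduction. The theorem also shows that some knowledge of $\mu$ is necessary. Achieving $\mathcal O(\sqrt{KT})$ on exact hints costs $\Omega(\mu\sqrt{KT})$ at large memory and long horizons, compared with the optimal $\sqrt{K\mu T}$ when $\varepsilon^2L\le1$.

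Finally, memory need not end abruptly. Let $\kappa(0)\ge\dots\ge\kappa(L-1)=0$. Say that hints have *influence profile* $\kappa$ if any two histories agreeing on their last $j$ actions give hints within $\kappa(j)$ in sup norm.

**Corollary 4.8.** *For equal lengths, the minimax regret over $\varepsilon$-accurate instances with influence profile $\kappa$ is*

$$
\Theta\Big(\min\Big\{\varepsilon T,\ \varepsilon\sqrt{KLT}+\min_{0\le j<L}\big(\kappa(j)T+\sqrt{KjT}\big)\Big\}\Big).
$$

## 5 Conclusion

Under aggregate feedback, the value of a hint depends on its accuracy, on how long it remembers the learner's actions, and on whether it can anticipate the end of the task. We determined this dependence up to constants for equal and uniformly random lengths. The results are theoretical, and we have not optimized the constants. As in Luan et al., the rewards themselves do not depend on earlier actions. Allowing them to react, and treating other length distributions, are left open.

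## A Auxiliary Lemmas

Both lemmas use standard arguments, which we include for completeness.

**Lemma A.1.** *Let $\alpha>0$ and $\beta\ge0$. If $q_{b,k}g_{b,k}\le\Theta_{b,k}/2$ for all $b,k$, then the iterates (4) satisfy, for every $u\in\Delta_K$,*

$$
\sum_b\langle u-q_b,g_b\rangle\le\psi(u)+2\sum_b\sum_k\frac{(q_{b,k}g_{b,k})^2}{\Theta_{b,k}}.
$$

*Proof.* Let $\Phi(G)=\max_p\{\langle G,p\rangle-\psi(p)\}$, so that $\Phi(0)=0$. The maximizer $q$ has positive coordinates, and $G-\nabla\psi(q)$ is a constant vector. With $D_\psi$ the Bregman divergence, it follows that

$$
\Phi(G+g)-\Phi(G)-\langle q,g\rangle=\max_p\{\langle p-q,g\rangle-D_\psi(p,q)\}.
$$

Write $p_k=q_k(1+x_k)^2$ with $x_k\ge-1$. Coordinate $k$ contributes to $D_\psi$ the amount

$$
\alpha\sqrt{q_k}\,x_k^2+\beta\big(x_k^2+2x_k-2\log(1+x_k)\big)\ge\Theta_kx_k^2.
$$

For $a=q_kg_k\le\Theta_k/2$, its contribution to the objective is at most $2ax_k-(\Theta_k-a)x_k^2\le2a^2/\Theta_k$. Sum over $k$ and $b$, and use $\Phi(G_B)\ge\langle G_B,u\rangle-\psi(u)$. ∎

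Let $\varphi(x)=\cos^2(\pi x/2)\,\mathbb I\{|x|\le1\}$, a probability density.

**Lemma A.2.** *Consider a random seed and finitely many observations $O_1,O_2,\dots$. The seed has the same law under $P_0$ and $P_1$. Given the seed and the earlier observations, $O_n$ has density $\varphi$ under $P_0$ and $\varphi(\cdot-\omega_n)$ under $P_1$, where $\omega_n$ is a function of those variables. Then*

$$
\operatorname{TV}(P_0,P_1)\le3\Big(\mathbb E_{P_0}\sum_n\omega_n^2\Big)^{1/3}.
$$

*Proof.* The weak derivative of $\sqrt\varphi$ has squared $L^2$ norm $\pi^2/4$. Hence

$$
\int\sqrt{\varphi(x)\varphi(x-\omega)}\,dx\ge1-\pi^2\omega^2/8.
$$

Fix $a>0$, and let $P'$ use the shifts $\omega'_n=\omega_n\mathbb I\{\sum_{j\le n}\omega_j^2\le a\}$. Suppose first that $\pi^2a/8\le1$. By backward induction, the conditional Hellinger affinity between $P_0$ and $P'$ for observations $n,n+1,\dots$ is at least

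$$
1-\frac{\pi^2}8\Big(a-\sum_{j<n}(\omega'_j)^2\Big).
$$

The inductive step is $(1-x)(1-y)\ge1-x-y$ for $x,y\in[0,1]$. Total variation is at most $\sqrt{2(1-\text{affinity})}$, so $\operatorname{TV}(P_0,P')\le\frac\pi2\sqrt a$. For larger $a$ this bound is trivial.

The measures $P'$ and $P_1$ agree on $E=\{\sum_n\omega_n^2\le a\}$. For any event $F$, therefore,

$$
P_0(F)-P_1(F)\le P_0(E^c)+P_0(F\cap E)-P'(F\cap E)\le\frac{\mathbb E_{P_0}\sum_n\omega_n^2}a+\frac\pi2\sqrt a.
$$

Let $a$ decrease to $(\mathbb E_{P_0}\sum_n\omega_n^2)^{2/3}$. ∎

## B Proof of Theorem 4.4

Put $\Sigma=V+\mu T\le2LT$. We have $|Y_b|\le24L_b$ and $|\Gamma_b|\le L_b$. Thus $2Y_b^2/\Theta_{b,J}\le9L$ and $\delta_b\le10L$. The gaps in an epoch with threshold $H$ therefore sum to at most $2H$.

Apply Lemma A.1 in each realized epoch, always with the comparator $u$ of Theorem 4.3. As in (5),

$$
\operatorname{Reg}_T\le\eta T+\mathbb E\sum_{\text{epochs}}\big(4H+\beta K\log(1/\eta)\big).\tag{8}
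$$

Condition on the start of an epoch with threshold $H$. By (6), the conditional means of the gaps sum to at most $1312K\Sigma/H$ over any prefix of the epoch.

Given $I,J$, we have $\mathbb E[\Gamma_b^2]\le2\lambda L_b^2$ and $(2Y_b^2/\Theta_{b,J})^2\le18LY_b^2/\Theta_{b,J}$. Since $\mathbb E_b[1/\Theta_{b,J}]\le K/H$, this gives $\mathbb E_b[\delta_b^2]=\mathcal O(KL^2L_b/H)$. The martingale of centered gaps, stopped at the end of the epoch, thus has variance $\mathcal O(KL^2T/H)$.

Let $H^*=C\big(KL+\sqrt{K\Sigma}+(KL^2T)^{1/3}\big)$ for a large universal $C$. If $H\ge H^*$, a restart requires this martingale to exceed $H/2$. By Kolmogorov's maximal inequality, that has probability $\mathcal O(KL^2T/H^3)\le1/4$.

Thresholds double, so their expected sum is $\mathcal O(H^*)$. The expected number of epochs is $\mathcal O(\log(2+T))$. Substitute into (8) and use

$$
(KL^2T)^{1/3}=\big(\sqrt{K\mu T}\big)^{2/3}(L^2/\mu)^{1/3}\le\sqrt{K\mu T}+L^2/\mu.\qquad∎
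$$

## C Proof of Theorem 4.5

Fix a task. Define the true losses $c_{t,k}=\max_jr_{t,j}-r_{t,k}$, their totals $C_k=\sum_tc_{t,k}$, and $\bar C_k=\min\{C_k,\theta\}$. Then $\tau=C_I-C_J$.

On every trajectory, $|\hat c_{t,k}-c_{t,k}|\le2\varepsilon$, so the corresponding partial sums differ by at most $s$. A greedy turn loses at most $2\varepsilon$. Put $C^*=\max(C_I,C_J)$ and $\chi=\mathbb I\{C^*>\theta-3s\}$.

**The reported value is optimistic.** Let $\widetilde X$ be the statistic that would result from following the design to the end, with the same random draws and length. Set

$$
\widetilde Y=\widetilde X-(C_I-\theta)_++(C_J-\theta)_+=(\widetilde X-\tau)+\bar C_I-\bar C_J.
$$

Given $I,J$, property (7) shows that $\widetilde Y$ has mean $\mathbb E[\bar C_I-\bar C_J]$ and $L^2$ norm at most $2s+\theta=43s$. We claim that, in a test,

$$
0\le Y'-\widetilde Y\le8s\chi.\tag{9}
$$

If $C^*\le\theta-s$, the design is followed and all four positive parts vanish. The difference is then the bonus, which is $0$ or $4s$ and can be nonzero only if $\chi=1$.

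If $C^*>\theta-s$, the bonus $4s$ is paid. Moreover, $|X-\widetilde X|\le2s$, and each of the two positive parts changes by at most $s$. This proves (9).

Write $f_{b,k}=\mathbb E_b[Y_b\mid J=k]$. Since $I$ and $J$ are i.i.d., (9) gives

$$
f_{b,k}\ge\mathbb E_b[\bar C_I-\bar C_k],\qquad\langle q_b,f_b\rangle\le8s\,\mathbb E_b[\chi],\qquad\mathbb E_b[Y_b^2\mid J=k]\le2(51s)^2\le\bar s^2.\tag{10}
$$

**Filtering pays for the optimism.** Condition on $I$, $J$ and $\ell$, and put $M=(\bar C_I+\bar C_J)/2$. Let $t^*\le\ell$ be the last turn at which both true partial sums are at most $\theta+s$. It does not depend on the signs.

A test follows the design only on turns $t\le t^*$, and it switches to greedy play only if $\chi=1$. Its loss is therefore at most $\sum_{t\le t^*}c_{t,a_t}+s\chi$, whose expectation is at most $M+2s\chi$.

When filtering replaces arm $k$, the greedy arm's hint is larger by more than $2\varepsilon$, so its true reward is larger too. Each filtered turn thus loses at most $\min\{c_{t,k},4\varepsilon\}$, and the task loses at most $\min\{C_k,2s\}$. If $\chi=1$, one of $\bar C_I,\bar C_J$ exceeds $38s$. The expected loss of filtering is therefore at most $M-18s\chi$.

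Averaging the two modes gives expected loss at most $M-8s\chi$. Together with (10) and $C_k\ge\bar C_k$, this yields

$$
\mathbb E_b[R_{b,k}-R_b]\le\mathbb E_b[\bar C_I-\bar C_k]-8s\,\mathbb E_b[\chi]\le f_{b,k}-\langle q_b,f_b\rangle.\tag{11}
$$

**The bandit step.** This step follows the idea of Zhao et al. (2025). Since $|x-\operatorname{clip}(x,a)|\le x^2/(4a)$, the moment bound in (10) implies

$$
f_{b,k}\le\mathbb E_b[g_{b,k}]\le f_{b,k}+2\bar s^2/\Theta_{b,k}.
$$

Because $\Theta_{b,k}^2=\alpha^2q_{b,k}$ and $\alpha\ge2\bar s$, we also have

$$
q_{b,k}g_{b,k}\le\Theta_{b,k}/2,\qquad\mathbb E_b[(q_{b,k}g_{b,k})^2]\le\tfrac52q_{b,k}\bar s^2.
$$

Apply Lemma A.1 with $u=e_k$, and use (11) and $\sum_kq_{b,k}/\Theta_{b,k}\le\sqrt K/\alpha$. This gives

$$
\operatorname{Reg}_T\le2\alpha\sqrt K+(2+5)\frac{B\bar s^2\sqrt K}\alpha\le8\bar s\sqrt{KB}.\qquad∎
$$

## D Proofs for Section 4.6

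The upper bound in Theorem 4.6 follows from Theorem 4.5 and the greedy baseline. We prove its lower bound together with Theorem 4.7.

**Three layouts.** Arms differ only on *signal turns*. A *period* consists of a block of $h$ signal turns followed by a *cover block* of $h$ turns. Each layout has an associated parameter $\Lambda_0$.

- **(a) Either length model.** Every turn $t>L/2$ is a signal turn, and there are no cover blocks. Put $\Lambda_0=\varepsilon^2L$.
- **(b) Equal lengths, $\mu\ge1$.** Let $h=\lceil\mu/2\rceil\le L/2$, and place as many disjoint periods as fit in $[L]$. Put $\Lambda_0=h$.
- **(c) Random lengths, $\mu\ge1$, $L\ge16$.** Let $x=\min\{\mu,\varepsilon^{2/3}L\}$ and $h=\lceil x/16\rceil\le L/8$. Place as many disjoint periods as fit in $(L/4,3L/4]$. Put $\Lambda_0=\big(1/h+h^2/(\varepsilon^2L^3)\big)^{-1}$.

Let $N$ be the number of signal turns reached over all tasks, and $N_k$ the number of those spent on arm $k$. We have $\mathbb E[N]\ge T/8$ in (a) and $\mathbb E[N]\ge T/4$ in (b). In (c), each task has at least $L/12$ signal turns, each reached with probability at least $1/4$. Thus $\mathbb E[N]\ge T/48$ in all layouts.

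**The instances.** Fix $0<\gamma\le\varepsilon/8$. Before play, draw independent variables with density $\varphi$: one $\zeta$ for each task and one $\xi_i$ for each period of each task. In layout (b), set $\zeta=0$ instead.

For $k\in\{2,\dots,K\}$, let $n_i$ be the number of plays of $k$ in the signal block of period $i$ of the current task. *Alternative $k$* is given by the following table.

| Turn | Reward $r_{t,j}$ | Hint $m_{t,j}$ |
|---|---|---|
| signal | $\frac12+\frac\varepsilon4\zeta+\gamma\mathbb I\{j=1\}+2\gamma\mathbb I\{j=k\}$ | $\frac12+\gamma\mathbb I\{j=1\}$ |
| cover block $i$ | $\frac12+\frac\varepsilon4\zeta+\frac18\xi_i$ | $\frac12+\frac18\xi_i+2\gamma n_i/h$ |
| other | $\frac12+\frac\varepsilon4\zeta$ | $\frac12$ |

The *null* omits the two terms with coefficient $2\gamma$. All entries lie in $[0,1]$, and all errors are at most $\varepsilon/4+2\gamma\le\varepsilon$. The memory is $0$ in (a) and at most $2h-1\le\mu$ otherwise. In (b), the null has exact hints.

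Under alternative $k$, a complete cover block cancels the extra reward from its signal block. The residual is therefore

$$
Z=\tfrac\varepsilon4\zeta\ell+2\gamma\nu,
$$

where $\nu$ is the uncancelled amount. In (a), $\nu$ is the number of the task's signal turns spent on $k$. In (b), $\nu=0$, so $Z=0$. In (c), $\nu=0$ unless the task ends inside a period $i$, and then $0\le\nu\le n_i\le h$.

**Information.** Given the learner's seed and the lengths, its transcript is determined by these observations:

- $\xi_i+16\gamma n_i/h$, for each cover block entered;
- $\zeta+8\gamma\nu/(\varepsilon\ell)$, at the end of each task in (a) and (c).

Under the null, the transcript is the same function of the unshifted variables. Each shift is determined by the seed, the lengths and earlier observations. Lemma A.2 therefore applies, with zero shifts for cover blocks that are not entered. Let $P^0$ and $P^k$ be the two laws, with expectations $\mathbb E^0$ and $\mathbb E^k$.

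Since $n_i\le h$, the squared shifts from cover blocks sum to at most $256\gamma^2N_k/h$.

In (a), we have $\nu\le\ell$, and $\nu>0$ implies $\ell>L/2$. The squared residual shifts thus sum to at most $128\gamma^2N_k/(\varepsilon^2L)$.

In (c), $\nu>0$ implies $\ell>L/4$, so a squared residual shift is at most $2^{10}\gamma^2h\nu/(\varepsilon^2L^2)$. Also,

$$
\nu\le\sum_{\text{signal }t}\mathbb I\{t\le\ell<t+2h,\ A_t=k\}.
$$

Given $\ell\ge t$ and the history through $A_t$, the length is uniform on more than $L/4$ values. It falls below $t+2h$ with probability at most $8h/L$. The expected sum of squared residual shifts is hence at most $2^{13}\gamma^2h^2\,\mathbb E^0[N_k]/(\varepsilon^2L^3)$.

In all three layouts, we conclude that

$$
\operatorname{TV}(P^0,P^k)\le3\big(2^{13}\gamma^2\,\mathbb E^0[N_k]/\Lambda_0\big)^{1/3}.\tag{12}
$$

**Regret.** Define $c_0$ by $3(2^{14}c_0)^{1/3}=1/192$. For a small universal $c_1>0$, take

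$$
0<\rho\le c_1\min\{\varepsilon T,\sqrt{K\Lambda_0T}\},\qquad\gamma=\min\{\varepsilon/8,\ c_0K\Lambda_0/\rho\}.
$$

Suppose the learner has regret at most $\rho$ on every null instance. Arm 1 is best there, so $\gamma\sum_{k\ge2}\mathbb E^0[N_k]\le\rho$. Some $k\ge2$ therefore has $\mathbb E^0[N_k]\le2\rho/(K\gamma)$.

For small enough $c_1$, this quantity is at most $T/192$. By (12), we also have $\operatorname{TV}(P^0,P^k)\le1/192$. Under alternative $k$, each signal turn not spent on $k$ costs at least $\gamma$. Since $0\le N-N_k\le T$, the average regret over these instances is at least

$$
\gamma\,\mathbb E^k[N-N_k]\ge\gamma\Big(\frac T{48}-\frac T{192}-\frac T{192}\Big)=\frac1{96}\min\Big\{\frac{\varepsilon T}8,\frac{c_0K\Lambda_0T}\rho\Big\}.\tag{13}
$$

Some fixed realization of the variables $\zeta,\xi_i$ attains at least this value. Layout (b), where $\Lambda_0\ge\mu/2$, proves Theorem 4.7.

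For Theorem 4.6, take $\rho$ at its upper limit. Either some null instance has regret above $\rho$, or (13) holds. In both cases the worst-case regret is $\Omega(\min\{\varepsilon T,\sqrt{K\Lambda_0T}\})$. It remains to find a layout with $\Lambda_0=\Omega(\Lambda)$.

If $\mu=0$, use (a). For equal lengths and $\mu\ge1$, use the better of (a) and (b). For random lengths with $L<16$, we have $\Lambda=\mathcal O(\varepsilon^2L)$, so (a) suffices.

In the remaining case, use the better of (a) and (c). If $h=1$, then $x\le16$ and $\Lambda_0\ge\frac12\min\{1,\varepsilon^2L^3\}$. If $h\ge2$, then $h\le x\le\varepsilon^{2/3}L$, so $\Lambda_0\ge h/2\ge x/32$. Either way,

$$
\Lambda_0\ge\tfrac1{32}\min\{\mu,\ \varepsilon^{2/3}L,\ \varepsilon^2L^3\}.\qquad∎
$$

**Proof of Corollary 4.8.** For the upper bound, fix $j$ and run Algorithm 2 with $\mu=j$. Only the first property in (7) can fail. Overwriting all actions older than $j$ turns by arm 1 gives hints with memory $j$ that are within $\kappa(j)$ of the true hints. The difference $X-X^\circ$ is linear in the errors, with total weight at most 12 per turn. Hence $|\mathbb E[X]-\tau|\le12\kappa(j)L$ when the design is followed. This adds at most $24\kappa(j)L$ to (11), and at most $24\kappa(j)T$ to the regret. Minimize over $j$ and compare with the greedy baseline.

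For the lower bound, instances with memory zero give $\Omega(\min\{\varepsilon T,\varepsilon\sqrt{KLT}\})$. Let $\mu$ be the least $j$ with $\kappa(j)T\le\sqrt{KjT}$. If $\mu=0$, we are done.

Otherwise, every instance with memory $\mu$ and accuracy $\min\{\varepsilon,\kappa(\mu-1)/2\}$ has influence profile $\kappa$. Theorem 4.6 then gives regret $\Omega(\min\{\varepsilon T,\kappa(\mu-1)T,\sqrt{K\mu T}\})$. Evaluating at $j=\mu-1$ and $j=\mu$ shows that

$$
\min_j\big(\kappa(j)T+\sqrt{KjT}\big)\le2\min\{\kappa(\mu-1)T,\ \sqrt{K\mu T}\}.
$$

The larger of the two lower bounds therefore has the stated order. ∎
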